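# Constant or Linear Error: How Well Reformulations of Sliding Time-Series Constraints Can Propagate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sliding time-series constraint with the Sum aggregator, on $n$ variables with values in a fixed range $\{0,\dots,d\}$, $d\ge4$, and with windows of size $m$. Let it use one of the 19 reversible patterns and one of the five features studied by Beldiceanu, Carlsson, Quimper and Restrepo. We ask by how much an instance can be infeasible without arc consistency on a reformulation detecting it. For 71 of the 95 combinations, $\Theta(n)$ implied constraints reduce this error to a constant. For the other 24, the constraint tables needed for error $\varepsilon m$ have worst-case size $n^{\Theta(1/\varepsilon)}$, so polynomial-size tables cannot give error $o(m)$. The lower bound uses no complexity assumption.

## 1 Introduction

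Sliding windows that count values are well understood: domain consistency for SEQUENCE takes polynomial time, using cumulative sums or flows [9, 13, 14]. When an arbitrary constraint slides along a sequence, complete propagation is NP-hard in general [7]. Between these cases lie the sliding time-series constraints of Beldiceanu, Carlsson, Quimper and Restrepo [4]. They bound, in every window, the sum of a feature over the maximal occurrences of a pattern. That paper gives a checker and a reformulation that are both linear in $n$. It does not study how much the reformulation propagates, and the next example shows that it can miss a great deal.

**Example 1.** Let $m\ge4$ be even, and require the total width of the steady sequences in each window to lie in $[0,m/2]$. In the series $0101\cdots$, choose three stretches of lengths $m/2$, $m$ and $m/2$, separated from each other and from both ends by at least $m$ positions. Fix the middle stretch to 2. Let each variable of the other two stretches either keep its value or take the value 2.

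The middle window is fully instantiated and has twice the permitted width. Yet the reformulation of [4] does not fail, even if each of its constraints is made domain consistent (see Example 3).

We call the largest infeasibility that a reformulation can overlook its *tolerance*. This is an additive form of Sellmann's approximated consistency [16]. We know of no earlier bound on it for sliding time-series constraints.

*Contributions and methodology.* For the Sum aggregator and a fixed value range $\{0,\dots,d\}$ with $d\ge4$, we classify the 95 combinations of a reversible pattern and a feature from [4].

- For 71 combinations, including that of Example 1, adding $\Theta(n)$ constraints of bounded arity gives a tolerance independent of $n$ and $m$ (Theorem 1).
- For the other 24, tolerance $\varepsilon m$ requires tables of size $n^{\Omega(1/\varepsilon)}$ in the worst case, for every small fixed $\varepsilon>0$ (Theorem 2).
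- For these 24, size $n^{O(1/\varepsilon)}$ suffices, so the exponent is optimal up to a constant factor (Theorem 3).

The proofs rest on two observations.

- If cutting a series changes its contribution by a bounded amount, then a near-solution can be assembled from just two series, one of largest and one of smallest total contribution. We switch between them in the manner of sum-up rounding [15]. The target is computed by cumulative sums [9, 13] with one bound per automaton state, as in [5, 12].
- Otherwise, whether a long constant stretch is counted depends on the exact position of its ends. These positions act as registers, and a window has room for $\Theta(1/\varepsilon)$ of them, which we use to test for a clique. The passage from propagation to monotone circuits is due to Bessiere, Katsirelos, Narodytska and Walsh [8]. Parameterised hardness was used to limit approximate propagation of other constraints in [6].

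Section 2 recalls the background and Section 3 establishes the pattern properties we need. Section 4 defines tolerance and proves the three theorems.

## 2 Background

*Time-series constraints.* We follow [3, 4]. A *series* is a word over $\{0,\dots,d\}$, and $x_{i,j}$ denotes $x_i\cdots x_j$. Hidden constants may depend on $d$. The *signature* of a series is the word over $\{<,=,>\}$ obtained by comparing consecutive values.

A *pattern* $\sigma$ has a regular language $\mathcal L_\sigma$ and a trim $b\in\{0,1\}$. (The two trims of [4] coincide for all our patterns.) An *occurrence* is a factor $x_{p,q}$ whose signature is in $\mathcal L_\sigma$. It is *maximal* if no other occurrence contains it. The features one, width, surf, max and min return respectively 1 and the length, sum, maximum and minimum of $x_{p+b,q-b}$.

Given a pattern and a feature, the *contribution* $F(x)$ is the sum of the feature over the maximal occurrences in $x$. In $F(x_{i,j})$, maximality is relative to $x_{i,j}$. Series of length at most one have contribution 0.

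| Family | Pattern | Language | $b$ | With $<$ and $>$ exchanged |
|---|---|---|---|---|
| factor | Dec | $>$ | 0 | Inc |
| factor | StrictlyDecSeq | $>^+$ | 0 | StrictlyIncSeq |
| factor | Steady | $=$ | 0 | itself |
| factor | SteadySeq | $=^+$ | 0 | itself |
| factor | Zigzag | at least 3 letters, alternately $<$ and $>$ | 1 | itself |
| P | Plain | $>\,=^*\,<$ | 1 | Plateau |
| P | ProperPlain | $>\,=^+\,<$ | 1 | ProperPlateau |
| V | Valley | $>\{>,=\}^*\{<,=\}^*<$ | 1 | Peak |
| V | Gorge | $(>\{>,=\}^*)^*><(\{<,=\}^*<)^*$ | 1 | Summit |
| T | DecTerrace | $>\,=^+\,>$ | 1 | IncTerrace |
| T | DecSeq | $>$, or $>\{>,=\}^*>$ | 0 | IncSeq |

**Table 1.** The 19 reversible patterns of [4].

Two facts can be read from Table 1. First, distinct maximal occurrences share no signature letter, except that two terraces may share an end letter. Second, all patterns are *convex* [4]: if two factors of a word of $\mathcal L_\sigma$ are in $\mathcal L_\sigma$, then so is the shortest factor containing both.

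*Propagation.* Arc consistency, also called domain consistency, repeatedly deletes a value that has no support in some constraint. It *fails* if a domain becomes empty.

The *table size* of a network is the number of its domain values plus the total length of the allowed tuples of its constraints. Polynomially many constraints of bounded arity, over domains of polynomial size, have polynomial table size. This covers the usual decompositions of the register automata of [3] over a fixed value range.

## 3 Pattern Properties

The first seven patterns of Table 1 have the FACTOR property of [4]. That is, if $\omega$ is the length of a shortest word of $\mathcal L_\sigma$, then every factor of length at least $\omega$ of a word of $\mathcal L_\sigma$ is in $\mathcal L_\sigma$. The other twelve patterns do not have it.

**Definition 1.** A pattern and a feature have *bounded glue*, with constant $\kappa$, if $|F(xy)-F(x)-F(y)|\le\kappa$ for all series $x$ and $y$.

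In algebraic terms, $F$ is a quasi-morphism. The name refers to the glue constraints of [2], which relate a series to a prefix and a suffix.

**Example 2.** Plain with width does not have bounded glue. The series $1\,0^{2t}\,1$ has contribution $2t$, while both of its halves have contribution 0.

**Lemma 1.** *Suppose that the feature is one, max or min, or that the pattern has the FACTOR property. This covers $57+14=71$ combinations.*

1. *The glue is bounded, with $\kappa=4$ for one and width, and $\kappa=4d$ otherwise.*
2. *There is a deterministic finite automaton over $\{0,\dots,d\}$, with integer weights on its transitions, whose run on $x$ has weight $F(x)$.*

*Proof.* Call a maximal occurrence of $xy$ *crossing* if it contains the signature letter at the cut. There are at most two of these. The non-crossing ones are also maximal in $x$ or in $y$, so they cancel in $F(xy)-F(x)-F(y)$.

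Every remaining maximal occurrence of $x$ or $y$ lies in a crossing one. By convexity, a crossing occurrence contains at most one of them on each side. The difference is thus a sum of at most two feature values minus a sum of at most four. This settles one, max and min.

With the FACTOR property there is at most one crossing occurrence. If its part in $x$ has at least $\omega$ letters, that part is a maximal occurrence of $x$, and the cut loses $b\le1$ of its positions. Otherwise the cut loses at most $\omega-b\le2$ positions in $x$. The same holds in $y$. At most four positions are lost, which settles width and surf.

For the second claim, let $y$ be a single value. The argument above expresses $F(xy)-F(x)$ through a bounded number of maximal occurrences, using only their maxima, their minima, or a bounded number of their positions. So, for each of the finitely many possible increments, the series whose last value produces that increment form a language definable in monadic second-order logic. These languages are regular [10]. Take the product of their automata, and weight each transition by the increment that its target state indicates. ∎

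The remaining 24 combinations are the twelve patterns of families P, V and T with width or surf. Put $h(v)=1$ for width and $h(v)=v$ for surf. A position $t$ is *counted* in a window if the window contains an occurrence $x_{p,q}$ with $p+b\le t\le q-b$.

**Definition 2.** A *flat* is a maximal stretch of at least two equal consecutive values. Its *entry* and *exit* are the signature letters just before and just after it. Its *inner* positions are all but its first and last.

**Lemma 2.** *For these 24 combinations, the contribution of a window is the sum of $h(x_t)$ over its counted positions. For the six patterns of families P, V and T in the second column of Table 1, the inner positions of a flat are counted as follows.*

- *Family P: exactly when the entry is $>$, the exit is $<$, and the window contains the flat and its two neighbours.*
- *Family T: exactly when the entry and the exit are both $>$, and the window contains the flat and its two neighbours.*
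- *Family V: never if the entry or the exit is missing, or if they are $<$ and $>$ respectively. A flat of 2s that is preceded by the values $4,0$ and has exit $<$ is counted exactly when the window contains these two values, the flat and the next position. The symmetric statement holds for a flat of 2s that has entry $>$ and is followed by $0,4$.*

*Proof.* Every occurrence lies in a maximal one, so the first claim needs only that no position is counted by two maximal occurrences. For $b=1$ they would share two letters. For DecSeq and IncSeq their union would be an occurrence.

Every word of these languages begins and ends with a strict letter. An occurrence that covers an inner position therefore contains the whole flat, its entry and its exit. The cases now follow from Table 1. In family V, an occurrence containing the entry $<$ must also contain an earlier $>$, and the words of $><\,=^+\,<$ are both valleys and gorges. ∎

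When the inner positions of a flat can be counted, we call the flat *active*. The interval that the window must contain according to Lemma 2 is its *core*.

## 4 Propagating Sliding Time-Series Constraints

The sliding constraint of [4] holds if the variables $\mathit{low}$ and $\mathit{up}$ are the minimum and the maximum of $F(x_{i,i+m-1})$ over $1\le i\le n-m+1$.

**Definition 3.** An *instance* gives each $x_t$ a non-empty domain $D_t\subseteq\{0,\dots,d\}$, and gives both $\mathit{low}$ and $\mathit{up}$ a domain $[l,u]\subseteq[0,2dm]$. The *violation* of a series is the largest distance from the contribution of one of its windows to $[l,u]$. The violation of the instance is the least violation of a series in $D_1\times\dots\times D_n$.

An instance is satisfiable exactly when its violation is 0.

**Definition 4.** A *reformulation* for $(n,m)$ is a constraint network, possibly with auxiliary variables, whose solutions project exactly onto those of the sliding constraint. It has *tolerance* $\tau$ if arc consistency fails whenever its domains are restricted to an instance of violation greater than $\tau$.

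**Example 3 (continuation of Example 1).** The reformulation of [4] uses two time-series constraints to define
$$\overrightarrow{r_j}=F(x_{1,j}),\qquad \overleftarrow{r_i}=F(x_{i,n}),\qquad r=F(x).$$
It posts $r_{i,j}=\overrightarrow{r_j}+\overleftarrow{r_i}-r$ for each window $[i,j]$, and takes the minimum and the maximum of the $r_{i,j}$.

Put $H=m/2$. Consider the three series in which the left stretch, the right stretch, or both are set to 2. Keep for each variable the values that it takes in these series, with two exceptions. Give $\mathit{up}$ the value $H$, and give $r_{i,j}$ the value $w-H$ if its window has contribution $w>H$.

Such a window meets the middle stretch, so $w$ is the same in all three series. For some $A+A'-m=w$, the values kept are
$$\overrightarrow{r_j}=A+\alpha H,\qquad \overleftarrow{r_i}=A'+\beta H,\qquad r=m+\gamma H,$$
with $\alpha,\beta\in\{0,1\}$ and $\gamma\in\{1,2\}$. The triples $(\alpha,\beta,\gamma)=(0,0,1),(1,0,2),(0,1,2)$ support them all.

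The three series support the other window equations and the two time-series constraints. All $r_{i,j}$ lie in $[0,H]$, one is fixed to 0 and one is fixed to $H$, so the minimum and maximum constraints are supported too. Arc consistency does not fail, although the violation is $m/2$.

### 4.1 Constant Tolerance in Linear Space

Assume bounded glue with constant $\kappa$. Write $D_{s,t}=D_s\times\dots\times D_t$. We first show that a target which is attainable on each interval separately can be followed on all intervals at once.

**Lemma 3.** *Let $U_0=0,U_1,\dots,U_n$ be integers. Suppose that for all $s<t$ there are $y,y'\in D_{s+1,t}$ with*
$$F(y')-\kappa\le U_t-U_s\le F(y)+\kappa. \tag{1}$$
*Then some $x\in D_{1,n}$ satisfies $|F(x_{1,t})-U_t|\le8\kappa$ for all $t$.*

*Proof.* Let $x^+$ maximise and $x^-$ minimise $F$ on $D_{1,n}$. Replacing $x^+_{s+1,t}$ by $y$ cannot increase $F(x^+)$. Cutting both series after positions $s$ and $t$ gives $F(x^+_{s+1,t})\ge F(y)-4\kappa$. With the symmetric argument for $x^-$,
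$$F(x^+_{s+1,t})\ge U_t-U_s-5\kappa,\qquad F(x^-_{s+1,t})\le U_t-U_s+5\kappa. \tag{2}$$

Build $x$ from left to right. Put $\Delta_t=F(x_{1,t})-U_t$, so that $\Delta_0=0$. Choose $x_{t+1}=x^+_{t+1}$ if $\Delta_t<0$, and $x_{t+1}=x^-_{t+1}$ otherwise. A single value has contribution 0, so bounded glue and (1) give $|\Delta_{t+1}-\Delta_t|\le2\kappa$.

Suppose that $\Delta_t<0$, and take the least $s$ such that $\Delta_s,\dots,\Delta_t$ are all negative. Then $\Delta_s\ge-2\kappa$ and $x_{s+1,t}=x^+_{s+1,t}$. One cut after $s$, together with (2), gives
$$\Delta_t\ge\Delta_s-\kappa-5\kappa\ge-8\kappa.$$
If $\Delta_t\ge0$, the same argument with $x^-$ gives $\Delta_t\le8\kappa$. ∎

The series may switch many times, but the errors do not accumulate, because only the last switch enters the estimate.

We now let propagation compute the target. Let $Q$, $\delta$ and $w$ be the states, transition function and weights of an automaton for $F$, with all states reachable. For $0\le t\le n$ and $q\in Q$, introduce variables $Y_t\in[0,2dn]$ and $Y_{t,q}\in[0,2dn]\cup\{-\infty\}$. Post $Y_0=0$ and the following constraints, where $\max\emptyset=-\infty$:

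$$Y_t=\max_{q\in Q}Y_{t,q}, \tag{3}$$
$$Y_{t,q}\le\max\{\,Y_{t-1,p}+w(p,x_t)\;:\;\delta(p,x_t)=q\,\}, \tag{4}$$
$$Y_{t-1,p}+w(p,x_t)\le Y_{t,\delta(p,x_t)}, \tag{5}$$
$$\mathit{low}-\kappa\le Y_{i+m-1}-Y_{i-1}\le\mathit{up}+\kappa. \tag{6}$$

These are $\Theta(n)$ constraints of bounded arity.

**Theorem 1.** *For the 71 combinations of Lemma 1, adding these constraints to any reformulation gives a reformulation with tolerance $18\kappa$. If arc consistency does not fail, a series of violation at most $18\kappa$ can be found in polynomial time.*

*Proof.* Given a solution, put $Y_t=F(x_{1,t})$. Put $Y_{t,q}=Y_t$ for the state $q$ reached on $x_{1,t}$, and $Y_{t,q}=-\infty$ for the other states. This satisfies (3)–(6), so no solution is lost.

Suppose that arc consistency does not fail. Let $U_t$ and $U_{t,q}$ be the largest remaining values of $Y_t$ and $Y_{t,q}$. Their supports in (3) give $U_t=\max_qU_{t,q}$. Their supports in (4) and (5) give the following.

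- If $t\ge1$ and $U_{t,q}$ is finite, there are $p\in Q$ and $v\in D_t$ with $\delta(p,v)=q$ and $U_{t,q}\le U_{t-1,p}+w(p,v)$.
- If $t\le n$ and $U_{t-1,p}$ is finite, there is $v\in D_t$ with $U_{t-1,p}+w(p,v)\le U_{t,\delta(p,v)}$.

Fix $s<t$. Start from a state attaining $U_t$ and apply the first fact back to time $s$. This gives a path labelled in $D_{s+1,t}$ of weight at least $U_t-U_s$. Start from a state attaining $U_s$ and apply the second fact up to time $t$. This gives such a path of weight at most $U_t-U_s$.

A path labelled $y$, from a state reached by a series $z$, has weight $F(zy)-F(z)$. This is within $\kappa$ of $F(y)$, so (1) holds.

Let $x$ be given by Lemma 3, and let $[i,j]$ be a window. The supports of $U_j$ and $U_{i-1}$ in (6) give $l-\kappa\le U_j-U_{i-1}\le u+\kappa$. Moreover,
$$|F(x_{i,j})-(U_j-U_{i-1})|\le\kappa+8\kappa+8\kappa.$$
So $x$ has violation at most $18\kappa$.

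Only the added constraints had to be propagated, and $x^+$ and $x^-$ are longest and shortest paths in the unrolled automaton. Hence $x$ can be found in polynomial time. ∎

The proof uses only the upper bounds of the new variables. The tolerance is 72 for one and width and $72d$ otherwise; we have not optimised these constants. Wherever [4] provides a $\Theta(n)$ reformulation, the strengthened one is still of size $\Theta(n)$.

### 4.2 A Lower Bound for the Remaining Constraints

**Theorem 2.** *Fix one of the other 24 combinations and an integer $k\ge3$. There are pairs $(n,m)$, with $m$ arbitrarily large, for which every reformulation with tolerance $m/(60k+132)$ has table size at least $n^{k/11}$.*

We use only the values $0,\dots,4$. Replacing each value $v$ by $4-v$ exchanges $<$ and $>$. It is therefore enough to treat the six patterns of Lemma 2, with $h(v)$ equal to $1$, $v$ or $4-v$.

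#### From cliques to registers

A *command* touches between one and five registers, and gives each of them a *bound* and a *written value*. A selection from a list of commands is *legal* if it satisfies two conditions.

- It contains the first and the last command.
- Each value written by a selected command is at most the bound of the next selected command, if any, that touches the same register.

Let $N\ge k^2$ and $\Phi=\binom k2$. We use registers $C,A_1,\dots,A_k,B_1,\dots,B_k$ and the following list of $R=\Phi N(N-1)+2$ commands.

1. The first command touches $C$, with bound and value $\Phi$.
2. For $\varphi=1,\dots,\Phi$ in turn, let $i<j$ be the $\varphi$-th pair in $[1,k]$. For each ordered pair of distinct $v,v'\in[1,N]$ there is a command *labelled* $\{v,v'\}$. It gives $C$ the bound $\Phi-\varphi+1$ and the value $\Phi-\varphi$. It gives $A_i,B_i,A_j,B_j$ the numbers $v,N-v,v',N-v'$ respectively, both as bounds and as values.
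3. The last command touches $C$, with bound and value 0.

**Lemma 4.** *A graph $G$ on $[1,N]$ has a $k$-clique if and only if some legal selection has only edges of $G$ as labels.*

*Proof.* Given a clique $v_1,\dots,v_k$, select for each pair $i<j$ the command of $(v_i,v_j)$, along with the first and last commands.

Conversely, in a legal selection $C$ goes from $\Phi$ to 0 and drops by at most one at each step. So every pair has a selected command. The values written to $A_i$ never decrease, and neither do those written to $B_i$. They add up to $N$, so all selected commands use the same vertex $v_i$ for $i$. The vertices $v_1,\dots,v_k$ are pairwise adjacent. ∎

Forcing equality by two opposite chains of inequalities is a standard device in parameterised reductions.

#### The instance

Set
$$K=2k+3,\quad \psi(v)=(2R+5)(v+1),\quad Z=\psi(N+1),\quad L=60KZ,\quad m=(15K+21)L.$$

The series consists of $2R$ *rows* of $K$ *cells*, laid out one after the other. Command $t$ owns rows $2t-1$ and $2t$. Columns $2,\dots,K-1$ stand for the registers, and no command touches columns 1 and $K$. Cell $(\rho,c)$ is anchored at position
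$$p(\rho,c)=\rho m+15cL.$$
Note that $p(\rho+1,1)=p(\rho,K)+36L$. We number the positions so that the first window starts at $p(0,K)+L/3$ and the last starts at $p(2R,1)-L/3$.

*Cells.* A *run* is a stretch of variables fixed to one value. A cell with anchor $p$ consists, in order, of a fixed value $\alpha$, a left run ending at $p$, a *zone* of $Z$ variables at offsets $1,\dots,Z$ from $p$, a right run, and a fixed value $\beta$.

One run is *heavy*, with value 2 and length $12L$. The other is *light*, with the value $v$ given in Table 2 and length $Lh(2)/h(v)\in\{2L/3,L,2L\}$. The heavy run is on the left in odd rows and on the right in even rows.

| Family | $\alpha$ | $\beta$ | Light value | Zone domain | Killer | On value |
|---|---|---|---|---|---|---|
| P | 4 | 4 | 1 | $\{1,2,3\}$ | 0 | 4 |
| V | 0 | 0 | 2 | $\{2,3\}$ | 0 | 4 |
| T, odd rows | 4 | 0 | 1 | $\{1,2\}$ | 0 | 0 |
| T, even rows | 4 | 0 | 3 | $\{2,3\}$ | 4 | 0 |

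**Table 2.** The values used in the construction.

Suppose that command $t$ touches column $c$, with bound $v$ and written value $v'$. We then add the *killer* value to two domains: at offset $\psi(v)+2$ of cell $(2t-1,c)$, and at offset $\psi(v')-2$ of cell $(2t,c)$.

*Switches and bridges.* Between the two rows of command $t$ we place two more runs of value 2, each preceded by $\alpha$.

- The *switch* starts at $p(2t-1,K)+4L$. Its length is $q_tL$, where $q_t\le5$ is the number of registers touched. It is followed by a variable with domain $\{0,4\}$, and by Lemma 2 it is active exactly when this variable takes the *on value*. For the first and last commands we keep only the on value. For a labelled command we remove the on value if the label is not an edge of $G$.
- The *bridge* is followed by the on value, so it is always active. Its core starts $m$ positions before the end of the core of heavy run $(2t,K)$. Its core ends $m$ positions after the start of the core of heavy run $(2t-1,1)$.

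The two reference points for the bridge lie on the sides facing away from the zones, so they are fixed positions. The bridge extends from about $p(2t-1,K)+12L$ to about $p(2t-1,K)+24L$, and its length is within $Z+5$ of $12L$.

Every other variable is fixed to 4. The graph $G$ affects only the presence of the on values.

#### Cells and levels

We call a run active, or counted in a window, when the flat containing it is. In an assigned cell, let $e$ be the offset of the first position after the flat of the left run. Let $s$ be the offset of the last position before the flat of the right run. The core of an active left run ends at offset $e$, and the core of an active right run starts at offset $s$.

**Lemma 5.**

1. *If the heavy run of a cell is active, then $0\le e-1\le s\le Z$, and the light run is active unless the killer is used. If the killer is used at offset $z$, then $e\le z\le s$.*
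2. *For every $e\in[1,Z]$ there is a filling of the zone, called standard, that has this $e$, has $s\in\{e-1,e\}$, and makes both runs active.*
3. *Put the killer into a standard filling, at an offset at least $e+2$ in an odd row or at most $e-2$ in an even row. Then the light run becomes inactive, and the heavy run keeps its core.*

*Proof.* The two runs can share a flat only in family V. That flat has entry $<$ and exit $>$, so it is inactive. An active heavy run therefore implies distinct flats, which gives the inequalities.

Without the killer, the value next to the light flat on the zone side is 2 or 3 in family P, 3 in family V, and 2 in family T. In each case the flat is active by Lemma 2. The killer differs from the values of both runs, so $e\le z\le s$.

For the standard filling, use the left value before offset $e$ and the right value after it. At offset $e$, put 3 in families P and V, and the right value in family T. The last two claims follow from Lemma 2 and Table 2. ∎

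The *level* of a window is the total score of its counted runs. A heavy run or a bridge scores 12, a light run scores 1, and the switch of command $t$ scores $q_t$.

Put $E=h(2)L\ge L$. The contribution of a window differs from $E$ times its level by less than $L/6$. Indeed, a window meets at most $2K$ zones, $4K+2$ runs and one bridge, and inner positions of flats of 4s are never counted. So the only discrepancies come from the zones, from at most six positions around the ends of each run, and from the length of the bridge. As $Z>96$ and $K\ge9$, they total at most
$$4\bigl(2KZ+6(4K+2)\bigr)+2(Z+5)<10KZ=L/6.$$

We complete the instance by setting
$$l=(13K-12)E-L/6,\qquad u=13KE+L/6.$$
Call a series *balanced* if all its levels lie in $[13K-12,13K]$. A balanced series has violation 0. Conversely, a series of violation at most $L/2$ is balanced, since levels are integers and $L/2+L/6+L/6<E$.

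#### Correctness of the instance

**Lemma 6.** *If $G$ has a $k$-clique, the instance has a balanced series.*

*Proof.* Take a legal selection from Lemma 4, and turn on exactly its switches. Use standard fillings with $e_{1,c}=\psi(0)$ and $e_{\rho+1,c}=s_{\rho,c}$, with one exception. If a selected command $t$ writes $v'$ to column $c$, put $e_{2t,c}=\psi(v')$ and use both killers. We then say that $t$ *kills* $c$.

Between exceptions an offset never increases, and it loses at most one per row. It thus stays in $[5,\psi(N)]$. If $t$ kills $c$ and has bound $v$ there, legality gives $e_{2t-1,c}\le\psi(v)$. So both killers are placed as Lemma 5(3) requires.

Index the windows by their start $i$. A run with core $[a,a']$ is counted for $a'-m<i\le a$. We say that it *enters* at $a'-m+1$ and *leaves* at $a+1$.

*Heavy runs and bridges.* These form $K$ chains, which begin with the $K$ heavy runs counted in the first window. The links are of three kinds.

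- Heavy run $(2t,c)$ is followed by heavy run $(2t+1,c)$.
- Heavy run $(2t-1,1)$ is followed by the bridge, and the bridge by heavy run $(2t,K)$.
- For $c<K$, heavy run $(2t-1,c+1)$ is followed by heavy run $(2t,c)$.

In the first two cases the successor enters exactly when its predecessor leaves. In the third, up to $Z+3$ positions, the predecessor leaves at $p(2t-1,c)+3L$ and the successor enters at $p(2t-1,c)+12L$. Call the starts in between a *gap* of command $t$. Gaps are pairwise disjoint. These runs therefore score $12(K-1)$ in a gap and $12K$ elsewhere.

*Light runs and switches.* Let $X$ be their score. If $t$ kills $c$, neither of its light runs in that column is ever counted. Otherwise the second enters exactly when the first leaves. Together they then score 1 on an interval of starts, which begins less than $3L$ after $p(2t-2,c)$ and ends less than $3L$ before $p(2t,c)$.

Each column thus scores at most 1. At a given start, a column $c$ scores 0 only if the start is within $3L$ of some $p(2t,c)$, or if $c$ is killed by one of two consecutive commands. The first case concerns at most one column and the second at most ten. Hence $X\ge K-11$.

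The switch of $t$ can be counted only when $p(2t-2,K)+3L<i<p(2t,1)-3L$. For these starts the light runs score $K-q_t$ if $t$ is selected, and $K$ otherwise. The gaps of $t$ lie in this range, and an active switch is counted throughout them. Hence $X\le K$ everywhere, and $X=K$ in the gaps.

The level is therefore $13K-12$ in the gaps, and lies in $[13K-11,13K]$ elsewhere. ∎

**Lemma 7.** *If the instance has a balanced series, then $G$ has a $k$-clique.*

*Proof.* We show that the commands with an active switch form a legal selection.

*Step 1: all heavy runs are active.* The window starting at $p(2t-2,K)+L/3$ can count only the $K$ heavy runs and $K-1$ of the light runs of row $2t-1$. If one of these heavy runs were inactive, its level would be at most $13K-13$. The window starting at $p(2t,1)-L/3$ gives the same conclusion for row $2t$. So Lemma 5(1) applies to every cell.

*Step 2: the switch controls the light runs.* Fix $t$. Let $y_c$, $y'_c$ and $g$ in $\{0,1\}$ indicate whether light run $(2t-1,c)$, light run $(2t,c)$ and the switch are active. For $1\le c<K$, put
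$$X_c=\sum_{c'>c}y_{c'}+\sum_{c'\le c}y'_{c'}+q_tg.$$

The window $W_c$ starting at $p(2t-1,c)+5L/2$ counts $K-c$ heavy runs of the odd row, the bridge, and $c-1$ heavy runs of the even row. Its level is $12K+X_c$, so $X_c\le K$. The window starting at $p(2t-1,c)+7L$ counts the same runs except heavy run $(2t-1,c+1)$, so $X_c\ge K$.

Thus $X_c=K$ for all these $c$, which gives $y_c=y'_c$ for $1<c<K$. Columns 1 and $K$ have no killer, so $X_1=K$ shows that exactly $q_tg$ columns have $y_c=0$. Only the $q_t$ touched columns have killers. Hence $y_c=y'_c=0$ if the switch is active and $t$ touches $c$, and $y_c=y'_c=1$ otherwise.

*Step 3: offsets pass from row to row.* Let $1<c<K$.

Suppose that $y_c=y'_c=1$ and $e_{2t,c}<s_{2t-1,c}$. The window starting at $p(2t-1,c)+s_{2t-1,c}$ then counts all the runs counted by $W_c$, and also light run $(2t-1,c)$. Its level is $13K+1$, which is impossible.

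Suppose that $t<R$ and $e_{2t+1,c}<s_{2t,c}$. The window starting at $p(2t,c)+s_{2t,c}$ then counts $K+1$ heavy runs. It also contains $K-1$ light runs, of which at most ten are inactive. Its level is at least $12(K+1)+K-11=13K+1$, which is again impossible.

Therefore
$$e_{\rho+1,c}\ge s_{\rho,c}\ge e_{\rho,c}-1, \tag{7}$$
unless $\rho$ is the first row of a selected command that touches $c$.

*Step 4: the selection is legal.* Let a selected command $t$ write $v'$ to $c$, and let the next selected command $t'$ that touches $c$ have bound $v$. By Step 2 their killers are used, so
$$s_{2t,c}\ge\psi(v')-2\qquad\text{and}\qquad e_{2t'-1,c}\le\psi(v)+2.$$
Applying (7) to the rows in between gives $\psi(v')-\psi(v)\le2R+4$, and hence $v'\le v$.

The first and last commands are selected, and every selected label is an edge. Lemma 4 gives the clique. ∎

#### Proof of Theorem 2

By Lemmas 6 and 7, the violation is 0 if $G$ has a $k$-clique. Otherwise it exceeds $L/2=m/(60k+132)$. The numbers $n$, $m$, $l$ and $u$ depend only on $k$ and $N$. For fixed $k$ we have $m=\Theta(N^3)$ and $n\le(2R+1)m=O(N^5)$.

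Take a reformulation with the stated tolerance and with table size $S$. Arc consistency fails on our instance exactly when $G$ has no $k$-clique. As in [8], we unroll the propagation into a monotone circuit.

A value survives a round if it survived the previous round and, in each of its constraints, belongs to a tuple whose values all survived that round. One round takes $O(S)$ AND and OR gates, and $S$ rounds reach the fixpoint. The initial presence of a value is either a constant or the indicator of an edge of $G$. Testing that every final domain is non-empty thus gives a monotone circuit of size $O(S^2)$ for $k$-clique.

Alon and Boppana [1] proved that, for fixed $k\ge3$, such a circuit on $N$ vertices has size $\Omega((N/\log N)^k)$. Hence $S=\Omega((N/\log N)^{k/2})$. For large $N$ this exceeds $n^{k/11}=O(N^{5k/11})$. ∎

The same instances limit propagators of any kind, under the Exponential Time Hypothesis (ETH).

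**Corollary 1.** *Assume ETH and fix one of the 24 combinations. For no computable $g$ can an algorithm distinguish violation 0 from violation greater than $\varepsilon m$ in time $g(1/\varepsilon)\,n^{o(1/\varepsilon)}$.*

*Proof.* The instance is built in time polynomial in $k$ and $N$. Taking $\varepsilon=1/(60k+132)$ would decide $k$-clique in time $g'(k)N^{o(k)}$ for a computable $g'$, which ETH excludes [11]. ∎

### 4.3 A Matching Reformulation

**Theorem 3.** *For each of the 24 combinations and each $\varepsilon\in(0,1]$, there is a reformulation with tolerance $\varepsilon m$ and table size $n^{O(1/\varepsilon)}$.*

*Proof.* Call the multiples of $B=\lceil\varepsilon m/d\rceil$ *checkpoints*. For a window $[i,j]$, let $t$ be its first checkpoint. Let $G_i$ be the total weight $h$ of the positions of $[t,j]$ that are counted in $[i,j]$. By Lemma 2,
$$G_i\le F(x_{i,j})\le G_i+d(B-1)\le G_i+\varepsilon m. \tag{8}$$

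We compute all the $G_i$ in one scan that stores $O(1/\varepsilon)$ integers of magnitude $O(m)$.

Take a deterministic automaton for $\mathcal L_\sigma$ with state set $Q$, and start a copy of it at every position. Then $G_i$ depends only on $x_{t,j}$ and on the set $T_i$ of states occupied at $t$ by the copies started in $[i,t-1]$.

For each state, the scan maintains the age of the youngest copy in that state that has read at least one letter, capped at $m$. It saves these $|Q|$ ages at each checkpoint. The ages saved at $t$ determine $T_i$.

For each checkpoint $t$ among the last $m$ positions and each $T\subseteq Q$, consider the copies that continue from $T$ at $t$, together with those started at or after $t$. The scan stores:

- the set of their current states;
- the total weight of the positions from $t$ onwards that they have already counted;
- for each $T'\subseteq Q$, the total weight of the uncounted positions $p\ge t$ for which the copies started at or before $p-b$ now occupy exactly $T'$.

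A position $p$ becomes counted at the first time $j\ge p+b$ at which its set contains an accepting state. Since $b\le1$, these data can be updated from the previous and the current value of the series. There are at most $d/\varepsilon+1$ live checkpoints. The scan also keeps the minimum $G_{\min}$ and the maximum $G_{\max}$ of the $G_i$ found so far. At each position it therefore has $m^{O(1/\varepsilon)}$ configurations.

Introduce one variable per position for the configuration, and link consecutive ones by a ternary transition constraint. Add one final constraint on the last configuration, $\mathit{low}$ and $\mathit{up}$, stating that
$$\mathit{low}\le G_{\min}+\varepsilon m\qquad\text{and}\qquad G_{\max}\le\mathit{up}.$$

By (8), these constraints remove no solution. They form a Berge-acyclic network, so they have a common solution whenever arc consistency does not fail. By (8) again, that solution has violation at most $\varepsilon m$.

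It remains to add them to any reformulation of polynomial table size, such as one register automaton [3] per window. ∎

### 4.4 Synthesis

Table 3 collects the results. For its last entry, apply Theorem 2 with $k=\lfloor(1/\varepsilon-132)/60\rfloor$, where $\varepsilon\le1/312$, and compare with Theorem 3.

| Patterns | one, max, min | width, surf |
|---|---|---|
| The 7 with the FACTOR property | constant tolerance with $\Theta(n)$ added constraints | constant tolerance with $\Theta(n)$ added constraints |
| The other 12 | constant tolerance with $\Theta(n)$ added constraints | tolerance $\varepsilon m$ costs worst-case table size $n^{\Theta(1/\varepsilon)}$ |

**Table 3.** Tolerance of the 95 combinations, for the Sum aggregator and fixed $d\ge4$.

In particular, no family of reformulations of table size $O(n^a)$ has tolerance $o(m)$ for one of the 24 combinations, as Theorem 2 with $k>11a$ shows. For each of the 95 constraints, polynomial table size thus either reaches constant tolerance or cannot reach sublinear tolerance.

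## 5 Conclusion

Over a fixed value range, the FACTOR property and the choice of feature determine whether a compact reformulation of a sliding time-series constraint from Table 1 can propagate with small error. In 71 cases, linearly many implied constraints make propagation complete up to an additive constant. In the other 24, no reformulation of polynomial table size has an error that is sublinear in the window size.

We leave open the best constants in Theorem 1, and whether some regular pattern outside Table 1 has an intermediate optimal tolerance, such as $\Theta(\sqrt m)$.
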